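\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}

\begin{document}

\title{Dimension learning at the detection limit via a weighted penalized probabilistic principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective rank of a data matrix can be estimated by maximizing a penalized profile likelihood of probabilistic principal components analysis. The existing guarantee states that, for independent Gaussian observations, some value of the tuning parameter returns the true rank. We give such a value explicitly and extend the guarantee to correlated, heavy-tailed noise. Let the data have $n$ rows, let $\Sigma$ be the noise covariance between its columns, and let $\eta_k^2$ be the variance of the weakest signal. After a reweighting of the observations, the criterion recovers the rank once $\eta_k^4\tr(\Sigma^{-2})$ exceeds $(1+o(1))n$, and no method is consistent below this limit. The matrix $\Sigma$ may be unknown, provided that it is approximately sparse. Neither stationarity, nor a known ordering of the observations, nor a finite noise variance is required. The rank may grow like $n^{1-a}$ for any $a>0$, and the other signals may be arbitrarily strong. Unless the noise is white, the limit is lower than that of every method based on the prewhitened sample covariance.
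\end{abstract}

\noindent\textbf{Keywords:} correlated noise; dimension estimation; heavy tails; penalization; probabilistic principal component analysis; profile likelihood.

\section{Introduction}

Suppose that a data matrix $X\in\mathbb R^{n\times m}$, holding $m$ observations on $n$ samples, is the sum of a signal and a noise component,
\begin{equation}\label{eq:X}
X=WL+F,
\end{equation}
where $W\in\mathbb R^{n\times k}$ is a constant matrix of rank $k$, the columns of $L\in\mathbb R^{k\times m}$ are latent vectors, and $F$ is noise. The aim of dimension learning is to recover $k$, the \textit{effective rank}. In gene expression studies the columns are genes, whose noise is heavy-tailed and correlated in a pattern that is not known in advance. We ask how weak the signal can be, under such noise, before $k$ can no longer be recovered.

Our starting point is the work of Deng and Craiu \cite{DC}, who added a penalty to the likelihood of probabilistic principal component analysis (PPCA; \cite{TB}). Their main proposition states that, for independent Gaussian columns, there exists a tuning parameter $\tilde\delta_o$ at which the penalized profile likelihood is maximized at $k$. It does not say how to find $\tilde\delta_o$, so they let a grid of values vote, with a justification for fixed $n$ and $m\to\infty$. Correlated and heavy-tailed noise is examined there by simulation.

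For white noise of variance $\zeta^2$, a signal separates from the sample spectrum when its variance exceeds $\zeta^2\sqrt{n/m}$ \cite{BBP,Paul}, and a weaker signal cannot be detected reliably \cite{OMH}. Bai et al.\ \cite{BCF} proved consistency of the Akaike criterion above a higher threshold, and Chakraborty et al.\ \cite{CMC} closed the gap for fixed $k$ by changing the penalty. Hu et al.\ \cite{Hu} allowed $k=o(n^{1/3})$, while Drton et al.\ \cite{DMW} recently analysed the singular Bayesian information criterion.

Methods for other types of noise fall into roughly two classes. The first keeps the sample covariance and adapts the cut-off to the noise \cite{Onatski,DY,HSD}. The second transforms the noise to be white. This has been done for Toeplitz covariances \cite{VCH,TY}, including elliptical noise \cite{Terreaux}, and for independent entries with unequal variances \cite{LK}. Whitening is, however, not the best weighting. Hong et al.\ \cite{Hong} derived the optimal weights for estimating components from independent observations with finitely many noise levels. The closest work to ours is that of Zhang and Mondelli \cite{ZM}, who found the threshold for weak recovery of a rank-one signal in correlated Gaussian noise. They assume known covariances with bounded spectra and proportional dimensions, and their spectral guarantee rests on a condition that they verified numerically. The weights and the expression for the threshold used below come from these two papers.

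Here we show that the same threshold governs exact recovery of a growing rank, and that the criterion of \cite{DC}, applied to a weighted covariance, attains it without knowledge of the noise covariance. Proposition~\ref{prop:known} replaces the existence of $\tilde\delta_o$ by a formula and a finite-sample error bound, for a given noise covariance. Proposition~\ref{prop:main}, our main result, treats an unknown covariance from a nonparametric class that contains autoregressions with multivariate $t$ innovations of any degrees of freedom. Proposition~\ref{prop:lower} shows that the threshold cannot be lowered and that prewhitening does not reach it. To our knowledge, no earlier rank estimator has been shown to reach this limit when the dependence is unknown.

Section~\ref{s:model} describes the model and its detection limit. Section~\ref{s:pen} presents the penalized criterion and the data-driven algorithm. Section~\ref{s:app} applies the results to autoregressive noise with heavy tails, and Section~\ref{s:end} concludes. Proofs are in the appendices.

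\section{Probabilistic principal components analysis with dependent noise}\label{s:model}

We take the noise in \eqref{eq:X} to be
\begin{equation}\label{eq:F}
F=Z\Sigma^{1/2},
\end{equation}
where $Z\in\mathbb R^{n\times m}$ has independent standard Gaussian entries and $\Sigma\in\mathbb R^{m\times m}$ is positive definite. The latent vectors $l_1,\dots,l_m$ are independent of each other and of $Z$. They have mean zero and identity covariance, and satisfy $\E\exp(u^Tl_j)\le\exp(\kappa^2|u|^2/2)$ for all $u$ and a fixed $\kappa$. Ordinary PPCA is the case of Gaussian $l_j$ and $\Sigma=\zeta^2I$. Heavy tails arise when $\Sigma$ is random and independent of $(L,Z)$, and our results then apply conditionally on $\Sigma$.

Denote the eigenvalues of $W^TW$ by $\eta_1^2\ge\dots\ge\eta_k^2>0$. We allow $k=0$, in which case conditions on $\eta_k$ are void. Define
\begin{equation}\label{eq:theta}
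\Omega=\Sigma^{-1},\qquad \theta=\sqrt{n/\tr(\Omega^2)}.
\end{equation}
Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $\lambda_i(A)$ is the $i$th largest eigenvalue of $A$, and $c,C$ are positive constants that depend only on $\kappa$ and may change between appearances. The following result shows that signals weaker than $\theta$ cannot be counted.

\begin{proposition}\label{prop:lower}
Let the latent vectors be Gaussian, let $\Sigma$ be known, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] Suppose $1\le k<n$ and $\eta^4\tr(\Omega^2)\le(1-\epsilon)(n-k+1)$. Every estimator of the rank errs with probability at least $\epsilon^2/8$ for some $W$ of rank $k-1$ or $k$ whose non-zero singular values all equal $\eta$.
\item[(b)] Suppose $\eta^2\tr\Omega\le(1-\epsilon)\sqrt{nm}$. The same conclusion holds, with $k=1$, for every estimator that depends on $X$ only through the prewhitened covariance $X\Omega X^T$.
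\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{a:lower}.

\begin{remark}
By the Cauchy--Schwarz inequality, $\sqrt{nm}/\tr\Omega\ge\theta$, with equality only if $\Sigma$ is a multiple of the identity. In that case both sides equal $\zeta^2\sqrt{n/m}$.
\end{remark}

\begin{remark}
An unknown $\Sigma$ must be restricted in some way. If $W$ has independent $\mathcal N(0,v)$ entries, then given $L$ the rows of $X$ are independent $\mathcal N(0,\Sigma+vL^TL)$ vectors. This is pure noise of the form \eqref{eq:F}, however large $v$ is.
\end{remark}

\section{Effective rank selection based on a weighted penalized probabilistic principal components analysis}\label{s:pen}

\subsection{Penalized maximum likelihood estimators}

Let $\hat\Phi$ be an $n\times n$ covariance estimate with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_n$. The penalized log-likelihood of \cite{DC} is
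\[
-\frac m2\Big[\log|WW^T+\zeta^2I|+\tr\{(WW^T+\zeta^2I)^{-1}\hat\Phi\}-n\tilde\delta\operatorname{rank}(W)\log\zeta^2\Big].
\]
At rank $q$, its penalized estimate of $\zeta^2$ and its profile are
\begin{equation}\label{eq:lp}
\tilde\zeta_q^2=\frac{\sum_{i>q}\hat\lambda_i}{n-q-nq\tilde\delta},\qquad
l_p(q;\tilde\delta)=-\frac m2\Big\{\sum_{i\le q}\log\hat\lambda_i+(n-q-nq\tilde\delta)\log\tilde\zeta_q^2+n-nq\tilde\delta\Big\}.
\end{equation}
The fitted squared singular values of $W$ are $\hat\lambda_i-\tilde\zeta_q^2$, $i\le q$. We therefore call $q\ge1$ \textit{admissible} if $n-q-nq\tilde\delta>0$ and $\hat\lambda_q>\tilde\zeta_q^2$, and we always admit $q=0$. Given an upper bound $K\ge1$ on the rank, the estimate $\tilde k$ maximizes $l_p(q;\tilde\delta)$ over admissible $q\le K$.

\subsection{An explicit tuning parameter}

We keep the function \eqref{eq:lp} and specify its two inputs. Put
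\begin{equation}\label{eq:B}
\Xi=\theta\Omega,\qquad B=\Xi(I+\Xi)^{-1},\qquad \mu=\|\Xi\|,\qquad d=n/(1+\mu)^4 .
\end{equation}
The first input is the weighted covariance
\begin{equation}\label{eq:Phi}
\hat\Phi\ \propto\ X\Omega BX^T=\theta\,X\Sigma^{-1}(\Sigma+\theta I)^{-1}X^T,
\end{equation}
scaled so that its $n-K$ smallest eigenvalues have average $e^{-1}$. This scaling replaces the row standardization of \cite{DC}. It keeps $-\log\zeta^2$ near one, whereas under standardization this factor of the penalty vanishes for weak signals. The second input is, for a number $t>0$ that sets the confidence level,
\begin{equation}\label{eq:delta}
\tilde\delta_o=\frac{\rho-1-\log\rho}{n},\qquad \rho=\frac{n+\tr\Xi+4\sqrt{nt}}{\tr B}.
\end{equation}
Neither input changes when $\Sigma$ is multiplied by a scalar.

\begin{proposition}\label{prop:known}
There are constants $c,C>0$ with the following property. Consider the model \eqref{eq:X}--\eqref{eq:F} with any $n$, $m$ and $\Sigma$. Suppose that $k\le K$, that $CK\le t\le cd$, and that
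\begin{equation}\label{eq:signal}
\eta_k^2\ge\{1+15(t/d)^{1/4}\}\,\theta .
\end{equation}
Then, with probability at least $1-Cne^{-ct}$, the true rank $k$ is the unique maximizer of $l_p(q;\tilde\delta_o)$ over admissible $q\le K$.
\end{proposition}

The proof is given in Appendix~\ref{a:known}.

\begin{remark}
In ordinary PPCA, $\hat\Phi$ is a multiple of the usual sample covariance, and $\tilde\delta_o$ depends only on $n$, $m$ and $t$. If $m\ge n$, then $d\ge n/16$. Taking $\max(K,\log n)\ll t\ll n$ gives consistency for any $k\le K=o(n)$, at $1+o(1)$ times the threshold $\zeta^2\sqrt{n/m}$, with $\zeta^2$ unknown and no upper bound on $\eta_1$ or $m/n$.
\end{remark}

\begin{remark}
The existence statement of \cite{DC} has no condition on the signal. Such a statement cannot by itself identify $k$, because the distributions of $X$ under different ranks have the same null sets. Once $\tilde\delta_o$ has to be computable, Proposition~\ref{prop:lower} shows that \eqref{eq:signal} is necessary, up to the factor in braces and the replacement of $n$ by $n-k+1$.
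\end{remark}

\subsection{A data-driven strategy for an unknown noise covariance}

Let $\bar\Sigma=\Sigma/\lambda_m(\Sigma)$. We assume that, for some $r\in(0,1)$ and $C_0\ge1$,
\begin{equation}\label{eq:class}
\max_i\sum_{j=1}^m\min(1,|\bar\Sigma_{ij}|)^r\le(\log n)^{C_0},\qquad
\frac1m\sum_{j=1}^m\bar\Sigma_{jj}^{\,r}\le(\log n)^{C_0}.
\end{equation}
The first condition is a capped version of the sparsity condition of Bickel and Levina \cite{BL}. The second asks only for a fractional moment of the variances. Both are unchanged by a permutation of the columns, and they put no bound on the condition number of $\Sigma$.

Algorithm~\ref{alg} sets aside a small random subspace of the rows to estimate $\Sigma$. As in \cite{FLM}, the signal is removed before thresholding. Since the signal may have any strength, we remove it by regressing on a block of columns and then take the median over blocks. Heavy tails can make neighbouring columns almost collinear, and a small amount of added noise deals with this.

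\begin{algorithm}[hbt]
\caption{Estimating the effective rank when $\Sigma$ is unknown}\label{alg}
\begin{algorithmic}[1]
\Require $X$ and $a\in(0,1)$
\State Set $K=\lfloor n^{1-a}\rfloor$, $p=\lceil n^{1-a/2}\rceil$, $b=\lceil n^{1-a/4}\rceil$ and $\omega=\exp(-\sqrt{\log n})$.
\State Draw a uniform $n\times n$ orthogonal matrix $(O_1,O_2)$, where $O_1$ has $b$ columns. Set $Y=O_1^TX$.
\State Form $\lfloor m/p\rfloor$ disjoint blocks of $p$ columns. For each block $J$, set $S^J=b^{-1}Y^TP_JY$, where $P_J$ projects onto the orthogonal complement of the columns of $Y$ in $J$. Let $S$ be the entrywise median of the $S^J$.
\State Obtain $\hat\Sigma$ from $S$ by zeroing the entries with $|S_{ij}|<n^{-a/5}\sqrt{S_{ii}S_{jj}}$ and adding $\omega\diag(S)$. Return $0$ if $\hat\Sigma$ is not positive definite.
\State Set $X'=O_2^TX+G\{\omega\diag(S)\}^{1/2}$, where $G$ is a new standard Gaussian matrix.
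\State Compute \eqref{eq:Phi} and \eqref{eq:delta} with $(X',\hat\Sigma,n-b)$ in place of $(X,\Sigma,n)$ and $t=\omega n$. Return the maximizer $\tilde k$ of $l_p(q;\tilde\delta_o)$ over admissible $q\le K$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
Fix $a,r\in(0,1)$ and $C_0\ge1$. Consider the model \eqref{eq:X}--\eqref{eq:F} with $n/C_0\le m\le n^{C_0}$ and an unknown $\Sigma$ satisfying \eqref{eq:class}. Suppose that $k\le n^{1-a}$ and
\[
\eta_k^2\ge\Big(1+\frac1{\log n}\Big)\sqrt{\frac{n}{\tr(\Sigma^{-2})}}.
\]
Then the output of Algorithm~\ref{alg} satisfies $\PP(\tilde k=k)\to1$ as $n\to\infty$, uniformly over all such $m$, $W$ and $\Sigma$.
\end{proposition}

The proof is given in Appendix~\ref{a:main}.

Propositions~\ref{prop:lower} and~\ref{prop:main} together give a sharp transition at $\eta_k^4\tr(\Sigma^{-2})=n$ for every covariance in the class. Not knowing $\Sigma$ therefore costs nothing to first order. The algorithm runs in polynomial time and does not use $r$, $C_0$ or $\kappa$.

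\section{Application to autoregressive noise with heavy tails}\label{s:app}

The simulations of \cite{DC} include autoregressive noise with $t$ innovations. We consider the multivariate $t$ version,
\[
f_j=\varrho f_{j-1}+\zeta\sqrt{\tau_j}\,z_j,\qquad f_0=0,\quad |\varrho|<1,
\]
where the $z_j$ are standard Gaussian vectors and the $\nu/\tau_j$ are $\chi^2_\nu$ variables, all independent. Given the $\tau_j$, this is \eqref{eq:F} with $\Sigma=\zeta^2\Psi\diag(\tau_j)\Psi^T$, where $\Psi$ is lower triangular with entries $\varrho^{i-j}$.

Condition \eqref{eq:class} holds with probability tending to one for every $\nu>0$. To see this, take $\zeta=1$ and allow constants to depend on $\varrho$, $\nu$ and the polynomial bound on $m$. With probability tending to one, all $\tau_j$ lie between $c/\log n$ and $n^C$. Then $\lambda_m(\Sigma)\ge c/\log n$ and $|\bar\Sigma_{ij}|\le n^{C}|\varrho|^{|i-j|}$, so the first sum in \eqref{eq:class} is $O(\log n)$. For the second, $\E\Sigma_{jj}^r\le\E\tau_1^r\sum_{i\ge0}|\varrho|^{2ri}<\infty$ whenever $r<\min(1,\nu/2)$, and Markov's inequality applies.

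The matrix $\zeta^2\Omega$ is tridiagonal. Apart from its last entry, its diagonal is $\tau_j^{-1}+\varrho^2\tau_{j+1}^{-1}$, and its off-diagonal is $-\varrho\tau_{j+1}^{-1}$. The law of large numbers gives
\[
\frac{\zeta^4\tr(\Omega^2)}{m}\to\Big(1+\frac2\nu\Big)(1+\varrho^2)^2+2\varrho^2,\qquad
\frac{\zeta^2\tr\Omega}{m}\to1+\varrho^2 .
\]
Table~\ref{t:ar} converts these limits into numbers of observations. For $\varrho=0.7$ and $\nu=3$, Algorithm~\ref{alg} asymptotically needs less than half of what any prewhitening method needs. It needs about $160$ times fewer observations than would be required under white Gaussian noise of the same variance.

\begin{table}[hbt]
\centering
\begin{tabular}{ccccc}
\toprule
$\varrho$ & $\nu$ & Algorithm~\ref{alg} & Lower bound for prewhitening & White noise of equal variance\\
\midrule
0.1 & 10 & 0.80 & 0.98 & 1.59\\
0.4 & 5 & 0.45 & 0.74 & 3.94\\
0.7 & 3 & 0.21 & 0.45 & 34.6\\
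\bottomrule
\end{tabular}
\caption{Critical value of $m$, in units of $n\zeta^4/\eta_k^4$, computed from the limiting formulas.}\label{t:ar}
\end{table}

\section{Concluding remarks}\label{s:end}

Correlation and heavy tails are usually regarded as departures that a dimension estimator has to withstand. In the present model they also create low-noise combinations of the observations, and $\tr(\Sigma^{-2})$ measures how much these are worth. The penalized PPCA criterion makes full use of them once the covariance is weighted and the tuning parameter is set by \eqref{eq:delta}.

The results have limits. They concern large $n$, centred data, equal noise levels across rows, and a search over $o(n)$ candidate ranks. Long-range dependence is allowed in Proposition~\ref{prop:known} but excluded by \eqref{eq:class}. We have not optimized the constants, the width of the transition or the block sizes, and we make no claim about the performance of Algorithm~\ref{alg} at moderate $n$.

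\appendix

\section{The detection limit}\label{a:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use a conditioned second moment, as in \cite{PWBM}. If $u,u'$ are independent and uniform on the unit sphere of $\mathbb R^N$, then $\E e^{xu^Tu'}\le e^{x^2/(2N)}$ for all real $x$.

(a) Place $k-1$ columns of $W$ along the first coordinate axes. Under $\PP_0$ there is no further column. Under $\PP_1$ the last column is $\eta u$, with $u$ uniform on the unit sphere of the remaining $N=n-k+1$ coordinates. The first $k-1$ rows of $X$ are independent of the others and have the same law in both cases, so they can be ignored. The remaining rows of $X\Omega^{1/2}$ form a standard Gaussian matrix, shifted under $\PP_1$ by $\eta uy^T\Omega^{1/2}$, where $y\sim\mathcal N(0,I_m)$.

Let $\mathcal A=\{|\Omega y|^2\le(1+\epsilon)\tr(\Omega^2)\}$. By Markov's inequality, $\pi=\PP(\mathcal A)\ge\epsilon/2$. Let $\mathcal L$ be the density of $\PP_1(\,\cdot\cap\mathcal A)$ with respect to $\PP_0$. With primes denoting independent copies,
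\[
\E_0\mathcal L^2=\E\big[1_{\mathcal A}1_{\mathcal A'}e^{\eta^2(u^Tu')(y^T\Omega y')}\big]
\le\E\big[1_{\mathcal A}e^{\eta^4(y^T\Omega y')^2/(2N)}\big]
=\E\big[1_{\mathcal A}(1-\eta^4|\Omega y|^2/N)^{-1/2}\big]\le\pi/\epsilon .
\]
Suppose that the error probability is at most $\alpha$ for all the matrices $W$ involved. The Cauchy--Schwarz inequality gives $\pi-\alpha\le\E_0[\mathcal L1\{\tilde k=k\}]\le\sqrt{\alpha\pi/\epsilon}$. Hence either $\alpha\ge\pi/2$ or $\alpha\ge\pi\epsilon/4$, and in both cases $\alpha\ge\epsilon^2/8$.

(b) The matrix $X\Omega X^T$ is unchanged when $X\Omega^{1/2}$ is rotated on the right. We may therefore replace the shift by $\eta\sqrt R\,uv^T$, where $R=y^T\Omega y$ and $v$ is independent and uniform on the unit sphere of $\mathbb R^m$. Now take $\mathcal A=\{R\le(1+\epsilon)\tr\Omega\}$. Averaging over $u,u'$, writing $e^{x^2/2}$ as a Gaussian moment generating function, and averaging over $v,v'$ gives
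\[
\E_0\mathcal L^2\le\E\big[1_{\mathcal A}1_{\mathcal A'}\{1-\eta^4RR'/(nm)\}^{-1/2}\big]\le\pi/\epsilon .
\]
The argument ends as in (a).
\end{proof}

\section{Estimation of the effective rank for a given noise covariance}\label{a:known}

The constants in the hypothesis $CK\le t\le cd$ are chosen last, so $K/t$, $1/t$ and $t/d$ may be taken as small as needed. Put
\[
w=\sqrt{nt},\quad \epsilon=15(t/d)^{1/4}\le1,\quad z_*=n+\tr\Xi,\quad \Delta=n+\tr(\Xi B)=z_*-\tr B .
\]
For a symmetric matrix $A$, let $\psi_A(s)=\|A\|_F\sqrt s+\|A\|s$. Since $\tr(\Xi^2)=n$ and $\sqrt{nd}=n/(1+\mu)^2$,
\begin{equation}\label{eq:facts}
\begin{gathered}
\|B\|\le\min(1,\mu),\qquad \|B\|_F\le\sqrt n,\qquad \tr B\ge\sqrt{nd},\qquad \sqrt{nd}\le\tr(\Xi B)\le n,\\
\psi_\Xi(s)\le2\sqrt{ns}\quad\text{for }s\le d .
\end{gathered}
\end{equation}

We use the following standard facts \cite[Chapters 4 and 6]{V}. If $\xi$ has independent sub-Gaussian coordinates with mean zero and variance one, the Hanson--Wright inequality states that
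\begin{equation}\label{eq:HW}
\PP\{|\xi^TA\xi-\tr A|>C\psi_A(s)\}\le2e^{-s}.
\end{equation}
The norm of a symmetric $j\times j$ matrix is at most twice the largest absolute value of its quadratic form on a fixed net of at most $9^j$ unit vectors. Thus, if $G$ has $j$ rows and is either standard Gaussian or made of columns of $L$,
\begin{equation}\label{eq:net}
\PP\{\|GAG^T-(\tr A)I\|>C\psi_A(j+s)\}\le2e^{-s}.
\end{equation}

\subsection{Lemmas}

The first lemma reverses \eqref{eq:HW}. Bounds of this type are known \cite{ZZ}, and we include a short proof.

\begin{lemma}\label{l:rev}
If $A\succeq0$, $\xi$ is standard Gaussian and $s\ge100$, then $\PP\{\xi^TA\xi\ge\tr A+\psi_A(s)/32\}\ge e^{-s}$.
\end{lemma}

\begin{proof}
Assume that $A\ne0$ is diagonal and put $V=\xi^TA\xi-\tr A$. For $0\le x\le1/(4\|A\|)$ we have $x^2\|A\|_F^2\le\log\E e^{xV}\le2x^2\|A\|_F^2$.

If $\|A\|\sqrt s\le\|A\|_F$, take $x=\sqrt s/(8\|A\|_F)$. By the Paley--Zygmund inequality, $e^{xV}\ge\frac12\E e^{xV}$ with probability at least $\frac14e^{-6x^2\|A\|_F^2}\ge e^{-s}$. On this event,
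\[
V\ge x\|A\|_F^2-x^{-1}\log2\ge\|A\|_F\sqrt s/16\ge\psi_A(s)/32 .
\]
Otherwise $\|A\|_F<\|A\|\sqrt s$. The term of $V$ with the largest coefficient exceeds $\|A\|s$ with probability at least $2e^{-s}$. Independently, the sum of the others is at least $-2\|A\|_F$ with probability at least $1/2$, by Chebyshev's inequality. When both occur, $V\ge\|A\|s/2\ge\psi_A(s)/4$.
\end{proof}

\begin{lemma}\label{l:bing}
Let $H$ be a positive definite $N\times N$ matrix with $N\ge2$ and $\tr H^{-1}=1$. If $u$ has density proportional to $\exp(-u^THu/2)$ on the unit sphere, then $\PP(|u^THu-N|\le2\sqrt N)\ge1/(2N)$.
\end{lemma}

\begin{proof}
Put $V=u^THu$ and $U=u^TH^{-1}u\le1$. The tangent vector field $H^{-1}u-Uu$ has divergence $1-NU$ on the sphere, and the derivative of $V$ along it is $2(1-UV)$. The divergence theorem, applied to this field times $\phi(V)e^{-V/2}$ for a smooth $\phi$, gives
\[
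\E[U(V-N)\phi(V)]=2\E[(UV-1)\phi'(V)].
\]
The choice $\phi=1$ gives $\E[UV]=N\E U$. The choice $\phi(V)=V-N$ then gives $\E[U(V-N)^2]=2(N\E U-1)$. It follows that $\E U\ge1/N$ and that $\E[U1\{|V-N|>2\sqrt N\}]\le\E U/2$. As $U\le1$, the probability in question is at least $\E U/2$.
\end{proof}

For a symmetric matrix $M$ and $g>0$, let $z_g(M)$ be the unique $z>\lambda_1(M)$ with $\tr(zI-M)^{-1}=g$. This is the soft spectral edge used in \cite{SV}. We locate it by comparing a planted direction with a draw from its posterior distribution, a familiar device in Bayesian inference \cite{ZK}.

Let $Z_\circ$ be a standard Gaussian $(n-k)\times m$ matrix and let $M_\circ=Z_\circ BZ_\circ^T$. For $0\le v\le1/(2\mu)$, let $y_v$ be an independent centred Gaussian vector with covariance
\[
\{I-(1+v)B\}^{-1}=(I+\Xi)(I-v\Xi)^{-1}.
\]
Let $Y_v$ be $Z_\circ$ with the row $y_v^T$ added on top, and put $M^{(v)}=Y_vBY_v^T$.

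\begin{lemma}\label{l:soft}
Let $\bar z(v)=n/(1+v)+\tr\{\Xi(I-v\Xi)^{-1}\}$. For $K\le s\le d$,
\[
\PP\{|z_{1+v}(M^{(v)})-\bar z(v)|>C\sqrt{ns}\}\le Cne^{-s}.
\]
\end{lemma}

\begin{proof}
Write $g=1+v$, $N=n-k+1$ and $z_g=z_g(M^{(v)})$. Let $O$ be an independent uniform $N\times N$ orthogonal matrix, and put $Y=OY_v$ and $u=Oe_1$. The pair $(u,Y)$ has density proportional to $\exp(-\|Y\|_F^2/2+g\,u^TYBY^Tu/2)$. Given $Y$, the vector $u$ therefore has the law in Lemma~\ref{l:bing}, with $H=g(z_gI-YBY^T)$. Since $u^TYBY^Tu=y_v^TBy_v$, the inequality
\[
|z_g-N/g-y_v^TBy_v|\le2\sqrt N
\]
holds with conditional probability at least $1/(2N)$. As $z_g$ is a function of $Y$, we obtain for every $x>0$
\[
\PP\{|z_g-N/g-\E y_v^TBy_v|>2\sqrt N+x\}\le2N\,\PP\{|y_v^TBy_v-\E y_v^TBy_v|>x\}.
\]
The variable $y_v^TBy_v$ is a standard Gaussian quadratic form with matrix $\Xi(I-v\Xi)^{-1}\preceq2\Xi$. Apply \eqref{eq:HW} and \eqref{eq:facts}, and note that $|N-n|\le K\le\sqrt{ns}$.
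\end{proof}

Rotating the rows of $X$ and of $L$ preserves the assumptions and the spectrum of $\hat\Phi$. We may thus assume that $W$ is $\diag(\eta_i)$ on top of a zero block. Then $X\Omega^{1/2}$ consists of $Y_1=\Gamma^{1/2}L\Xi^{1/2}+Z_1$ on top of $Z_\circ$, where $Z_1$ and $Z_\circ$ are the two row blocks of $Z$, and $\Gamma=\diag(\eta_i^2/\theta)\succeq(1+\epsilon)I$. Fix $z=z_*+7w$. When $\lambda_1(M_\circ)<z$, define
\[
Q=B+BZ_\circ^T(zI-M_\circ)^{-1}Z_\circ B\succeq B .
\]
The Schur complement of the negative definite block $M_\circ-zI$ in $X\Omega BX^T-zI$ is $Y_1QY_1^T-zI$, so these last two matrices have the same number of positive eigenvalues (compare \cite{Paul}). In the same way, $\lambda_1(M^{(v)})>z$ if and only if $y_v^TQy_v>z$.

\begin{lemma}\label{l:sep}
With probability at least $1-Cne^{-ct}$, we have $\lambda_1(M_\circ)\le z_*+w$ and $Y_1QY_1^T-zI\succeq w\Gamma$.
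\end{lemma}

\begin{proof}
\textit{Step 1: one added row.} Take $s=c_1t$, with $c_1$ so small that the deviation in Lemma~\ref{l:soft} is at most $w$. Take $v=\epsilon/\{4(1+\mu)\}$. Then $\bar z(0)=z_*$, and
\[
\bar z(v)\ge z_*+\frac{nv^2}{1+v}\ge z_*+\frac{\epsilon^2\sqrt{nd}}{20}\ge z_*+11w,\qquad \frac1v=\frac4{15}\Big(\frac nt\Big)^{1/4}\le w .
\]
So there is an event $\mathcal G$, of probability at least $1-Cne^{-s}$, on which $z_1(M^{(0)})\le z_*+w$ and $z':=z_{1+v}(M^{(v)})\ge z_*+10w$. By Cauchy interlacing, on $\mathcal G$ we have $\lambda_1(M_\circ)\le\lambda_1(M^{(0)})\le z_*+w$ and $\tr(z'I-M_\circ)^{-1}\le\tr(z'I-M^{(0)})^{-1}\le1$. Interlacing also gives
\[
1+v\le\frac1{z'-\lambda_1(M^{(v)})}+\tr(z'I-M_\circ)^{-1},
\]
and hence $\lambda_1(M^{(v)})\ge z'-1/v>z$. Therefore $y_0^TQy_0\le z<y_v^TQy_v$ on $\mathcal G$.

\textit{Step 2: consequences for $Q$.} By Markov's inequality, $\PP(\mathcal G^c\mid Z_\circ)<e^{-s/2}$ except on an event of probability at most $Cne^{-s/2}$. Fix such a $Z_\circ$, which in particular satisfies $\lambda_1(M_\circ)\le z_*+w$. Put
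\[
A=(I+\Xi)^{1/2}Q(I+\Xi)^{1/2},\qquad \beta=\tr(\Xi Q),\qquad \psi=\psi_A(s/2).
\]
The vector $y_0$ has covariance $I+\Xi$, so Lemma~\ref{l:rev} forces
\[
\tr Q+\beta+\psi/32\le z .
\]
The covariance of $y_v$ is $I+(1+v)\Xi(I-v\Xi)^{-1}\preceq I+(1+\epsilon/3)\Xi$. Thus $y_v^TQy_v$ has mean at most $\tr Q+(1+\epsilon/3)\beta$ and variance at most $8\|A\|_F^2$. It exceeds $z$ with probability greater than $1/2$, so Chebyshev's inequality forces
\[
z\le\tr Q+(1+\epsilon/3)\beta+4\|A\|_F\le\tr Q+(1+\epsilon/3)\beta+\psi/64,
\]
where we used that $s$ is large. The two bounds on $z$ imply
\begin{equation}\label{eq:Q}
\psi\le22\epsilon\beta,\qquad z\le\tr Q+(1+2\epsilon/3)\beta .
\end{equation}

\textit{Step 3: all $k$ rows.} For a unit vector $u\in\mathbb R^k$, we can write $Y_1^T\Gamma^{-1/2}u=J\xi$, where $J=(\Xi^{1/2},\,|\Gamma^{-1/2}u|I)$ and $\xi\in\mathbb R^{2m}$ is as in \eqref{eq:HW}. Since $JJ^T\preceq I+\Xi$, we have $\psi_{J^TQJ}\le\psi_A$. By \eqref{eq:HW}, the net bound and \eqref{eq:Q},
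\[
\|\Gamma^{-1/2}Y_1QY_1^T\Gamma^{-1/2}-\beta I-(\tr Q)\Gamma^{-1}\|\le C\psi_A(c_2s)\le C\sqrt{2c_2}\,\psi\le\epsilon\beta/12
\]
for a small constant $c_2$, except with probability $2\cdot9^ke^{-c_2s}\le2e^{-ct}$. Using \eqref{eq:Q} again,
\[
\Gamma^{-1/2}(Y_1QY_1^T-zI)\Gamma^{-1/2}\succeq\beta\Big(1-\frac{1+2\epsilon/3}{1+\epsilon}-\frac\epsilon{12}\Big)I\succeq\frac{\epsilon\beta}{12}I .
\]
Finally, $\beta\ge\tr(\Xi B)\ge\sqrt{nd}$, so that $\epsilon\beta/12\ge\epsilon^2\sqrt{nd}/12\ge w$.
\end{proof}

The next lemma is deterministic. It turns a gap in the spectrum into a statement about the criterion. Write $h(x)=x-1-\log x$.

\begin{lemma}\label{l:crit}
Let $\ell_i=e\hat\lambda_i$, and suppose that $\ell_{K+1},\dots,\ell_n$ have average one. Let $\rho>1$ and $0<\alpha\le1$ satisfy $4K\rho<\alpha n$. Suppose that $k\le K$ and
\[
\ell_k-1\ge(1+\alpha)(\rho-1),\qquad \ell_{k+1}-1\le(1-\alpha)(\rho-1),
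\]
the first condition being void for $k=0$. Then $k$ is the unique maximizer of $l_p(q;h(\rho)/n)$ over admissible $q\le K$.
\end{lemma}

\begin{proof}
Put $\delta=h(\rho)\le\rho-1$ and $\varphi=2K/n$, so that $2\varphi\rho<\alpha$. Define
\[
T(q,\sigma)=\sum_{i\le q}(\log\ell_i+1)+\sum_{i>q}(\log\sigma+\ell_i/\sigma)+\delta q(1-\log\sigma).
\]
For $q\le K$ we have $n-q-\delta q\ge n/2$. The function $T(q,\cdot)$ is minimized at $\sigma_q=e\tilde\zeta_q^2$, and $l_p(q;\delta/n)=-\frac m2\{T(q,\sigma_q)-n\}$. Moreover,
\[
T(q,\sigma)-T(q-1,\sigma)=\delta(1-\log\sigma)-h(\ell_q/\sigma).
\]
Since $\ell_i\ge1$ for $i\le K$,
\[
0\le\sigma_q-1=\frac{\sum_{q<i\le K}(\ell_i-1)+\delta q}{n-q-\delta q}\le\varphi\max(\ell_{q+1}-1,\ \rho-1).
\]

Let $1\le q\le k$ and $x=\ell_q-1$. Then $\ell_q/\sigma_{q-1}-1\ge(1-\varphi)x/(1+\varphi x)$. The right side increases with $x$. It exceeds $\rho-1$ at $x=(1+\alpha)(\rho-1)$, because $\varphi(1+\alpha)\rho<\alpha$. Hence $h(\ell_q/\sigma_{q-1})>\delta$, and $T(q,\sigma_q)\le T(q,\sigma_{q-1})<T(q-1,\sigma_{q-1})$.

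For $k\le q\le K$ we have $\sigma_q\le1+\varphi(\rho-1)<\rho$ and $\log\sigma_q<\alpha$. In particular, $k$ is admissible. If $q>k$ is admissible and $k<i\le q$, then $1<\ell_i/\sigma_q\le\ell_{k+1}$. Convexity of $h$ gives $h(\ell_i/\sigma_q)\le(1-\alpha)\delta<\delta(1-\log\sigma_q)$. Summing over $i$ yields $T(q,\sigma_q)>T(k,\sigma_q)\ge T(k,\sigma_k)$.
\end{proof}

\subsection{Stability under an estimated covariance}

Proposition~\ref{prop:known} is the case $\tilde\Sigma=\hat\Sigma=\Sigma$ of the following lemma. The general case is needed in Appendix~\ref{a:main}.

\begin{lemma}\label{l:stable}
Let $\Sigma,W,K,t$ be deterministic and satisfy the hypotheses of Proposition~\ref{prop:known}. Let $X=WL+Z\tilde\Sigma^{1/2}$, where $\tilde\Sigma$ is positive definite and $(L,\tilde\Sigma,\hat\Sigma)$ is independent of $Z$. Compute \eqref{eq:Phi} and \eqref{eq:delta} from $\hat\Sigma$. Put $\chi=\mu\tr\Xi/n\ge1$ and $\iota=c\sqrt{t/n}/\chi$, and let $\mathcal E$ be the event that both $\tilde\Sigma$ and $\hat\Sigma$ lie between $(1-\iota)\Sigma$ and $(1+\iota)\Sigma$ in the semidefinite order. Then the conclusion of Proposition~\ref{prop:known} holds with probability at least $\PP(\mathcal E)-Cne^{-ct}$.
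\end{lemma}

\begin{proof}
We work on $\mathcal E$. Hats mark quantities computed from $\hat\Sigma$. Each probabilistic bound below fails with probability at most $Cne^{-ct}$.

\textit{Step 1: the weights.} Let $U=(\Omega^{1/2}\tilde\Sigma\Omega^{1/2})^{1/2}$. After rotating $Z$ on the right by a matrix that depends only on $\tilde\Sigma$, we can write $X\Omega^{1/2}=\mathcal S+ZU$, where $\mathcal S=WL\Omega^{1/2}$. The weighted covariance before scaling is
\[
\hat M=(\mathcal S+ZU)B_1(\mathcal S+ZU)^T,\qquad B_1=JB_2J,
\]
where $J=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ and $B_2=\hat\theta\,\Omega^{1/2}(I+\hat\Xi)^{-1}\Omega^{1/2}$. On $\mathcal E$, both $\|U-I\|$ and $\|J-I\|$ are at most $C\iota$, and $\hat\Xi$ lies between $(1\pm C\iota)\Xi$. Therefore $B_2=B^{1/2}(I+V)B^{1/2}$ with $\|V\|\le C\iota$. By H\"older's inequality for Schatten norms, each of
\[
D_0=B_1-B,\qquad D_1=B_1U-B,\qquad D=UB_1U-B
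\]
has operator, Frobenius and nuclear norm at most $C\iota$ times the same norm of $B$.

\textit{Step 2: the gap.} Let $M=(\mathcal S+Z)B(\mathcal S+Z)^T$, the matrix to which Lemma~\ref{l:sep} refers. Then
\[
\hat M-M=\mathcal SD_0\mathcal S^T+\mathcal SD_1Z^T+ZD_1^T\mathcal S^T+ZDZ^T .
\]
Let $\Lambda=\diag(\Gamma^{-1/2},I_{n-k})$, so that $\|\Lambda\|\le1$ and the non-zero rows of $\Lambda\mathcal S$ form $L\Xi^{1/2}$. By \eqref{eq:net}, $\|L\Xi^{1/2}\|^2\le C(\tr\Xi+\mu t)\le Cn\chi/\mu$. Now condition on $(L,\tilde\Sigma,\hat\Sigma)$. From \eqref{eq:net} and \eqref{eq:facts},
\[
\begin{gathered}
\|L\Xi^{1/2}D_0\Xi^{1/2}L^T\|\le C\iota n\chi,\qquad \|ZDZ^T-(\tr D)I\|\le C\iota n,\\
\|L\Xi^{1/2}D_1Z^T\|\le C\sqrt n\,\|L\Xi^{1/2}D_1\|\le C\iota n\sqrt\chi .
\end{gathered}
\]
If the constant in $\iota$ is small, it follows that $\|\Lambda\{\hat M-M-(\tr D)I\}\Lambda\|\le w$. Lemma~\ref{l:sep} and interlacing then give the first of the bounds
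\begin{equation}\label{eq:gap}
\lambda_{k+1}(\hat M)\le z_*+\tr D+2w,\qquad \lambda_k(\hat M)\ge z_*+\tr D+6w .
\end{equation}
For the second, note that $\hat M-(z_*+\tr D+6w)I\succeq M-w\Lambda^{-2}-(z-w)I$. The last matrix has lower block $M_\circ-zI$, with Schur complement $Y_1QY_1^T-zI-w\Gamma+wI\succ0$. It therefore has $k$ positive eigenvalues.

\textit{Step 3: the trailing eigenvalues.} Let $\bar\lambda$ be the average of the $n-K$ smallest eigenvalues of $\hat M$. Put $B_3=B+D$, let $\Pi$ project onto the null space of $\mathcal SU^{-1}B_3^{1/2}$, and put $B_4=B_3^{1/2}\Pi B_3^{1/2}$. Then $\hat M-ZB_4Z^T$ is positive semidefinite of rank at most $k$. The matrix $B_4$ is independent of $Z$ and satisfies $\|B_4\|\le2$, $\|B_4\|_F\le2\sqrt n$ and $|\tr B_4-\tr B_3|\le2K$.

By \eqref{eq:net}, every eigenvalue of $ZB_4Z^T$ is within $Cn$ of $\tr B_4$. By \eqref{eq:HW}, their average is within $C\sqrt t$ of $\tr B_4$. Weyl's inequalities place $\bar\lambda$ between two averages of $n-K$ of these eigenvalues, so
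\[
|\bar\lambda-\tr B-\tr D|\le C(K+\sqrt t)\le c'\sqrt{td},
\]
where $c'$ can be made as small as we wish. By \eqref{eq:facts}, $\sqrt{td}$ is at most $w$ and at most $\sqrt{t/n}\,\tr B$. Combining this with \eqref{eq:gap} gives
\[
\lambda_k(\hat M)-\bar\lambda\ge\Delta+5.5w,\qquad \lambda_{k+1}(\hat M)-\bar\lambda\le\Delta+2.5w .
\]

\textit{Step 4: the tuning parameter.} The ratios $\tr\hat B/\tr B$, $\hat\Delta/\Delta$ and $(\tr B+\tr D)/\tr B$ are within $C\iota$ of one. Since $\hat\rho-1=(\hat\Delta+4w)/\tr\hat B$ and $\Delta\le2n$, Step 3 yields
\[
\Delta+3.5w\le\bar\lambda(\hat\rho-1)\le\Delta+4.5w\le3n .
\]
The two eigenvalue conditions of Lemma~\ref{l:crit} therefore hold for $\ell_i=\lambda_i(\hat M)/\bar\lambda$ and $\alpha=w/(3n)$. Also $\bar\lambda\ge\sqrt{nd}/2$, so $\hat\rho\le7\sqrt{n/d}$ and $4K\hat\rho\le28w\sqrt{t/d}<\alpha n$. Lemma~\ref{l:crit} completes the proof.
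\end{proof}

\section{Estimation of the effective rank for an unknown noise covariance}\label{a:main}

Algorithm~\ref{alg} is scale invariant, so we assume $\lambda_m(\Sigma)=1$. Constants may now depend on $a,r,C_0$ and $\kappa$. We take $n$ large, and ``with high probability'' means with probability tending to one uniformly. Put $s_n=(\log n)^{C_0}$ and $\tau=(100s_n)^{1/r}$. By \eqref{eq:class}, at most $m/100$ columns have $\Sigma_{jj}>\tau$. In particular,
\begin{equation}\label{eq:info}
\tr(\Omega^2)\ge\sum_j\Sigma_{jj}^{-2}\ge m/(2\tau^2).
\end{equation}

\begin{lemma}\label{l:entry}
With high probability, $|S_{ij}-\Sigma_{ij}|\le\epsilon_n\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for all $i,j$, where $\epsilon_n=n^{-a/4}(\log n)^C$.
\end{lemma}

\begin{proof}
Condition on $(O_1,O_2)$ and let $N=\lfloor m/p\rfloor$. Call a block $J$ \textit{light} if the set $J_0=\{l\in J:\Sigma_{ll}\le\tau\}$ has at least $p/2$ elements. All but $N/10$ blocks are light. Bounding the norm by the row sums gives $\|\Sigma_{J_0J_0}\|\le\tau s_n$. Let $L_0$ denote the columns of $L$ in $J_0$. By \eqref{eq:net}, sub-Gaussianity and a union bound, with high probability $L_0L_0^T\succeq(p/4)I$ for every light block and $\max_j|l_j|^2\le CK$.

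Fix $i,j$ and let $v=e_i/\sqrt{\Sigma_{ii}}\pm e_j/\sqrt{\Sigma_{jj}}$, so that $\|v\|_1\le2$ and $v^T\Sigma v\le4$. We have
\[
b\,v^TS^Jv=\min_u|Y(v-u)|^2,
\]
where $u$ ranges over vectors supported on $J$.

For an upper bound, let $J$ be light and choose $u=L_0^T(L_0L_0^T)^{-1}Lv$, supported on $J_0$. Then $L(v-u)=0$ and $u^T\Sigma u\le C\tau s_nK/p$. Given $L$, the variable $|Y(v-u)|^2$ is $(v-u)^T\Sigma(v-u)$ times a $\chi^2_b$ variable, and this factor is at most $v^T\Sigma v+C\sqrt{\tau s_nK/p}$.

For a lower bound, rotate the rows of $Y$ so that $b-k$ of them contain no signal, and delete the others. This can only decrease the minimum. What remains is a Gaussian residual sum of squares, distributed as $\sigma^2\chi^2_{b-k-p}$. Since $\Sigma_{JJ}\succeq I$,
\[
\sigma^2=v^T\Sigma v-(\Sigma v)_J^T\Sigma_{JJ}^{-1}(\Sigma v)_J\ge v^T\Sigma v-2\sum_{l\in J}(\Sigma_{li}^2+\Sigma_{lj}^2).
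\]
By \eqref{eq:class}, all but $N/10$ blocks satisfy $\sum_{l\in J}\min(1,\Sigma_{li}^2)\le10s_n/N<1$, and for these blocks no term is capped. The same holds for $j$.

With high probability, all of these polynomially many chi-squared variables are within $C\sqrt b\log n$ of their means. Hence, for every $i,j$, at least $7N/10$ blocks satisfy, for both signs,
\[
|v^T(S^J-\Sigma)v|\le C\Big(\sqrt{\frac{\tau s_nK}{p}}+\frac pb+\frac{\log n}{\sqrt b}+\frac{s_n}N\Big)\le\epsilon_n .
\]
Subtracting the two quadratic forms gives $|S^J_{ij}-\Sigma_{ij}|\le\epsilon_n\sqrt{\Sigma_{ii}\Sigma_{jj}}$ for these blocks. They form a majority, so the median obeys the same bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Given $(O_1,O_2)$, $L$ and $Y$, the noise in $X'$ has independent Gaussian rows with covariance $\tilde\Sigma=\Sigma+\omega\diag(S)$. Thus $X'=O_2^TWL+Z'\tilde\Sigma^{1/2}$, where $Z'$ is standard Gaussian and independent of $(L,\tilde\Sigma,\hat\Sigma)$. We apply Lemma~\ref{l:stable} conditionally on $(O_1,O_2)$, with $n-b$ rows and the deterministic matrix
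\[
\Sigma'=\Sigma+\omega\diag(\Sigma).
\]
Primes mark the quantities associated with this model. We check the hypotheses in turn.

\textit{Accuracy of the covariances.} Let $R$ be the correlation matrix of $\Sigma$, so that $|R_{ij}|\le\min(1,|\Sigma_{ij}|)$. Work on the event of Lemma~\ref{l:entry}, and measure the error in entry $(i,j)$ in units of $\sqrt{\Sigma_{ii}\Sigma_{jj}}$. An entry retained by the thresholding has $|R_{ij}|\ge\epsilon_n$ and error at most $\epsilon_n$. A zeroed entry has error $|R_{ij}|\le2n^{-a/5}$. In both cases the error is at most
\[
\min(|R_{ij}|,2n^{-a/5})\le|R_{ij}|^r(2n^{-a/5})^{1-r}.
\]
Summing along rows, and including the term $\omega\diag(S)$, gives
\[
\pm(\hat\Sigma-\Sigma')\preceq\{s_n(2n^{-a/5})^{1-r}+\omega\epsilon_n\}\diag(\Sigma),\qquad \pm(\tilde\Sigma-\Sigma')\preceq\omega\epsilon_n\diag(\Sigma).
\]
As $\diag(\Sigma)\preceq\Sigma'/\omega$, both $\hat\Sigma$ and $\tilde\Sigma$ lie between $(1\pm n^{-c})\Sigma'$.

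\textit{Cost of the added noise.} Let $J=\{j:\Sigma_{jj}\le\omega^{-1/2}\}$. By \eqref{eq:class}, $m-|J|\le ms_n\omega^{r/2}$. Also $\Sigma'_{JJ}\preceq(1+\sqrt\omega)\Sigma_{JJ}$. Cauchy interlacing, used twice, and \eqref{eq:info} give
\[
\tr(\Sigma'^{-2})\ge\tr\{(\Sigma'_{JJ})^{-2}\}\ge\frac{\tr\{(\Sigma_{JJ})^{-2}\}}{(1+\sqrt\omega)^2}\ge\frac{\tr(\Omega^2)-(m-|J|)}{(1+\sqrt\omega)^2}\ge\Big\{1-o\Big(\frac1{\log n}\Big)\Big\}\tr(\Omega^2).
\]
Hence $\theta'\le\{1+o(1/\log n)\}\theta$. Since $\Sigma'\succeq I$ and $m\ge n/C_0$, both $\mu'\le\theta'$ and $\chi'\le m/\tr(\Sigma'^{-2})$ are at most $(\log n)^C$. It follows that $d'\ge n/(\log n)^C$. With $t=\omega n$, we therefore have
\[
CK\le t\le cd',\qquad 15(t/d')^{1/4}=o(1/\log n),\qquad n^{-c}=o(\sqrt{t/n}/\chi').
\]

\textit{Cost of the discarded rows.} Let $U$ be an orthonormal basis of the range of $W$. Then $O_1^TU$ is distributed as the first $b$ rows of $G(G^TG)^{-1/2}$, with $G$ standard Gaussian of size $n\times k$. Since $k\le b=o(n)$, \eqref{eq:net} gives $\|O_1^TU\|^2\le Cb/n$ with high probability. On this event $O_2^TW$ has rank $k$, and its smallest squared singular value is at least $(1-Cb/n)\eta_k^2$.

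All of these losses are $o(1/\log n)$, so \eqref{eq:signal} holds for the primed model. Lemma~\ref{l:stable} now shows that $\PP(\tilde k=k)\to1$.
\end{proof}

\end{document}
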